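# Classification using Ensemble Learning at Rate $n^{-2/3}$ for Most Misclassification Weights, without Margin Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under weighted misclassification loss, a weight $\lambda$ sets the price of a false negative against that of a false positive. Joint thresholding chooses the coefficients and cutoff of an ensemble score by minimizing validation risk, and comes within roughly $n^{-1/2}$ of the best rule of that form. At a given $\lambda$, this rate cannot be improved in the worst case. We show that no distribution is this difficult at more than a small set of weights.

We assume $n$ i.i.d. validation observations and $K$ scores fitted on separate data, or more generally a fixed class of rules of VC dimension $K$. Our classifier combines thresholded ensembles by AND and OR. Its expected regret against the best thresholded ensemble for the same $\lambda$ is $O\{(K/n)^{1/2}\}$ at every weight, and $O\{s^{-1/3}(K/n)^{2/3}\}$ outside a set of weights of measure at most $s$. No margin condition or correct specification is needed, and there are no logarithmic factors. We determine the minimax rate of the regret in $L^q(d\lambda)$ for every finite $q\ge1$: it is $(K/n)^{2/3}$ for $q\le3$ and $(K/n)^{(q+1)/(2q)}$ for $q\ge3$. In contrast, any method that returns a single thresholded ensemble has, for some library and distribution, regret of order at least $(K/n)^{1/2}$ on a fixed proportion of the weights. The optimal procedure uses exact empirical risk minimization and is not claimed to be computationally efficient. For fixed $K$, truncated versions run in polynomial time and attain every exponent below $2/3$ at most weights.

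## 1 Introduction

Many clinical classification rules compare a risk score with a cutoff. When several candidate scores $\Psi_1,\ldots,\Psi_K$ are available, the Super Learner (SL) of van der Laan et al. (2007) leads to rules of the form
$$Q(x)=\mathbb 1\Big\{\sum_{k=1}^K\alpha_k\Psi_k(x)\ge c\Big\},\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1. \tag{1}$$
Xu et al. (2018) proposed *joint thresholding*, which estimates $(\alpha,c)$ by minimizing cross-validated weighted misclassification risk. For each fixed weight $\lambda$, they proved an oracle inequality with remainder $O(\log n/\sqrt n)$. Their data analyses compare methods through the whole curve of risk against $\lambda$, which is natural because the appropriate weight varies between settings. We ask how closely the oracle's curve can be matched from data.

For one fixed weight the answer is classical. If the rules have VC dimension $d$, the worst-case excess risk has order $\sqrt{d/n}$ (Devroye et al., 1996). For unweighted loss, the sharp dependence on the oracle's risk is now also known (Mathiasen et al., 2026). Faster rates are available under margin conditions when the class contains the Bayes rule (Tsybakov, 2004; Massart & Nédélec, 2006). Under misspecification, a margin condition alone does not give them, even for noiseless outcomes (Ben-David & Urner, 2014).

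The closest work to ours is that of Bousquet and Zhivotovskiy (2021). Building on aggregation methods for squared error (Audibert, 2007), they obtained fast rates without distributional assumptions by letting the classifier abstain at a discount. Their fast rates for classifiers that cannot abstain require bounded noise and a further condition on the diameter of the class.

Work on omniprediction treats all weights at once. It controls the *largest* regret over $\lambda$, necessarily at the root-$n$ rate (Okoroafor et al., 2025; Gibbs & Tibshirani, 2025; Noarov & Roth, 2026). Faster rates are known for suitable proper scoring rules (Okoroafor, 2026; Liu et al., 2026). These losses are mixtures of weighted losses (Schervish, 1989), so a gain at one weight may offset a loss at another. We allow no such offset, and we let the oracle change with $\lambda$.

We propose *combined thresholding*, which joins rules of the form (1) by AND and OR and chooses the number of rules by validation. Let $\mathcal E_\lambda$ be the positive part of its excess risk over the oracle at $\lambda$. For every fixed class of VC dimension $d$ and every distribution of the i.i.d. data, we prove
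$$E\int_0^1\mathcal E_\lambda^3\,d\lambda\le C\Big(\frac dn\Big)^2 \tag{2}$$
with an absolute constant $C$. The classical bound gives only $(d/n)^{3/2}$ on the right. We also prove a bound at each $\lambda$, whose exceptional set depends on the distribution and the class but not on the sample or its size. At most weights, regret $\epsilon$ therefore requires order $d/\epsilon^{3/2}$ observations instead of $d/\epsilon^2$. These rates are optimal, and no way of estimating $(\alpha,c)$ in (1) attains them.

Section 2 sets out notation and an example. Section 3 gives the limitation of a single threshold, and Section 4 presents the proposed method and its guarantees. Optimality and other losses are treated in Sections 5 and 6, and Section 7 concludes. The theorems are proved in the Web Appendix.

## 2 Weighted Misclassification Loss – A Motivating Example

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)\sim P$. The outcome is usually binary, but our upper bounds need only $Y\in[0,1]$. For an action $a\in\{0,1\}$ and a weight $\lambda\in(0,1)$, the loss is
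$$L_\lambda(y,a)=\lambda y(1-a)+(1-\lambda)(1-y)a=\lambda y+a(1-\lambda-y). \tag{3}$$
The risk of a rule is $R_\lambda(Q)=E\,L_\lambda\{Y,Q(X)\}$. Given a reference class $\mathcal Q$, the *regret* of any rule $Q$ is
$$\mathcal E_\lambda(Q)=\Big\{R_\lambda(Q)-\inf_{Q'\in\mathcal Q}R_\lambda(Q')\Big\}_+ .$$

Throughout, $\mathcal Q$ is fixed, has VC dimension at most $d$ with $d\ge1$, and contains the two constant rules. Adding the constants to a class raises its VC dimension by at most two. To avoid measurability questions we take $\mathcal Q$ countable, and we require procedures to be jointly measurable in the data and $\lambda$. The letter $C$ denotes absolute constants that may change between occurrences.

Write $Q\vee Q'$ for the rule that is positive when either rule is, and $Q\wedge Q'$ for the rule that is positive when both are. Since (3) is affine in the action,
$$R_\lambda(Q\vee Q')+R_\lambda(Q\wedge Q')=R_\lambda(Q)+R_\lambda(Q'). \tag{4}$$

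To see why this helps, consider two rules for diagnosing HIV treatment failure that have the same sensitivity and specificity. Suppose that each flags 10% of patients whom the other does not, and that the failure rate in both discordant groups is $t$. Perturbations of order $n^{-1/2}$ decide which rule is better, and they cannot be detected reliably. Choosing between the rules is thus difficult across a whole range of weights.

However, one of the two combinations improves on both rules by $0.1\,|1-\lambda-t|$. Once combinations are allowed, the difficulty remains only near $\lambda=1-t$. In a general class, the nearly optimal rules change with $\lambda$, and their combinations must themselves be estimated. Theorem 2 shows that the difficulty still cannot be spread over many weights.

## 3 Super Learner with a Single Threshold

Suppose the library has been fitted on a separate training set, and condition on that set. The rules (1) are the nonnegativity sets of an affine family of functions of dimension at most $K$, so we may take $d=K$. Each is a pointwise limit of rules with rational $(\alpha,c)$. Restricting to rational parameters therefore changes neither the infimum of the risk nor the minimum of the empirical risk.

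Conditional thresholding, two-step minimization and controlled random search, as studied by Xu et al. (2018), all return one rule of the form (1). So does exact joint minimization. The following bound applies to every such method.

**Theorem 1.** *Let $4\le K\le n$. There is a library of $K$ scores with values in $[0,1]$ for which the following holds, with $\mathcal Q$ the class (1). For any procedure that returns a rule $\hat Q_\lambda$ of the form (1) for each $\lambda$, there is a distribution with binary $Y$ such that*
$$E\,\mathcal E_\lambda(\hat Q_\lambda)\ge C^{-1}\sqrt{K/n}$$
*on a set of weights of Lebesgue measure at least $1/14$.*

The outcomes in this construction are noiseless. The obstacle is the form of the rule, and a margin condition would not remove it.

## 4 Super Learner with Combined Thresholding

Define increasing classes by
$$\mathcal Q_0=\mathcal Q,\qquad \mathcal Q_{j+1}=\{Q\vee Q',\ Q\wedge Q':Q,Q'\in\mathcal Q_j\}.$$
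A rule in $\mathcal Q_j$ combines at most $2^j$ members of $\mathcal Q$. The procedure takes a maximal depth $H$ and a tolerance $\varepsilon>0$. Put $\tau=5/2$ and $\varepsilon_j=\tau^j\varepsilon$. For a given $\lambda$, the steps are:

1. Divide the observations into two parts of size $N=\lfloor n/2\rfloor$.
2. For $j=0,\ldots,H$, let $\tilde Q_j$ minimize the empirical weighted risk over $\mathcal Q_j$ on the first part, breaking ties by a fixed enumeration. For the class (1), $\tilde Q_0$ is joint thresholding.
3. Take $\tilde Q_0$ as the current rule. For $j=1,\ldots,H$, compare the current rule $Q$ with $\tilde Q_j$ on the second part. Let $\hat R_\lambda$ be the empirical risk on that part and $\hat D$ the proportion of it on which the two rules disagree. Replace $Q$ by $\tilde Q_j$ if
$$\hat R_\lambda(Q)-\hat R_\lambda(\tilde Q_j)>2(\varepsilon_j\hat D)^{1/2}+4\varepsilon_j. \tag{5}$$
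4. Return the final current rule as $\hat Q_\lambda$.

The procedure uses only the weight supplied by the user. It neither randomizes nor abstains. Step 3 is a comparison method for nested models, of the kind studied by Koltchinskii (2006).

For $1\le q<\infty$, define
$$r(q)=\min\Big\{\frac23,\ \frac{q+1}{2q}\Big\}.$$

**Theorem 2.** *For every $P$ and $\mathcal Q$ as in Section 2, there is a function $M:(0,1)\to[1,\infty]$, depending only on $P$ and $\mathcal Q$, such that*
$$\operatorname{Leb}\{\lambda:M(\lambda)>u\}\le6/u\qquad\text{for all }u>0,$$
*and the following holds. Let $n\ge2d$, $\varepsilon=d/N$ and $H=\lceil\log_2n\rceil$.*

*(a) For each $\lambda$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\mathcal E_\lambda(\hat Q_\lambda)\le C\Big(1+\frac xd\Big)\min\Big\{\Big(\frac dn\Big)^{1/2},\ M(\lambda)^{1/3}\Big(\frac dn\Big)^{2/3}\Big\}.$$

*(b) For each $1\le q<\infty$, with $C_q$ depending only on $q$,*
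$$\Big\{E\int_0^1\mathcal E_\lambda(\hat Q_\lambda)^q\,d\lambda\Big\}^{1/q}\le C_q\Big(\frac dn\Big)^{r(q)}.$$

Taking $u=6/s$ shows that the expected regret is at most $Cs^{-1/3}(d/n)^{2/3}$ outside a set of measure at most $s$. The same set works for every $n$. Taking $q=3$ gives (2). In both statements the oracle's risk enters with constant one, however far it is from the Bayes risk.

Part (b) also applies to risks averaged over data splits, as considered by Xu et al. (2018). Take a split independent of the data, with $n$ validation observations. Fit the library on the training part and run the procedure on the validation part. The bound holds conditionally with $d=K$, and hence after averaging over training sets and splits. The oracle may even choose a different $(\alpha,c)$ in each split.

Much of the improvement is obtained with very few rules.

**Theorem 3.** *In the setting of Theorem 2, fix $H\ge1$ and take $\varepsilon=2d\log(n)/N$ instead. Then, for every $\lambda$,*
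$$E\,\mathcal E_\lambda(\hat Q_\lambda)\le C_H\,M(\lambda)^{1/3}\Big(\frac{d\log n}{n}\Big)^{\beta_H},\qquad\beta_H=\frac23-\frac1{6\cdot4^H},$$
*where $C_H$ depends only on $H$.*

An AND or OR of two thresholded ensembles already gives exponent $5/8$, and four give $21/32$. The class (1) induces at most $(eN/K)^K$ labelings of $N$ observations. They can be listed by adding one observation at a time and checking feasibility by linear programming. For fixed $K$ and $H$, and rational score values, exhaustive search therefore runs the procedure in polynomial time.

The proofs rest on three observations.

- The slope of the optimal risk curve determines the proportion classified as positive. Since the curve is concave, this proportion changes slowly at most weights.
- If two nearly optimal rules disagree often, their AND and OR flag very different proportions. At most weights, (4) then forces the next class in the hierarchy to contain a distinctly better rule.
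- Risk is bounded, so these improvements cannot grow geometrically forever. At some depth the nearly optimal rules agree closely, and the improvement accumulated so far pays for the added complexity.

Identity (4) is familiar from parametric optimization on lattices (Topkis, 1978). The principle that a generic linear perturbation separates competing optima also underlies the isolation lemma of Mulmuley et al. (1987).

## 5 Optimality of the Rates

The next bound applies to all classification rules, whatever their form.

**Theorem 4.** *Let $4\le K\le n$, and take the library and class of Theorem 1. For every procedure and every $1\le q<\infty$, there is a distribution with binary $Y$ such that*
$$\Big[\int_0^1\{E\,\mathcal E_\lambda(\hat Q_\lambda)\}^q\,d\lambda\Big]^{1/q}\ge C^{-1}\Big(\frac Kn\Big)^{r(q)}.$$
*For this distribution, $\mathcal Q$ contains a Bayes rule at every $\lambda$.*

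By Jensen's inequality, Theorems 2(b) and 4 determine the minimax rate in both $K$ and $n$, in the worst case over libraries and distributions. For $q<3$ the least favorable distributions spread their difficulty across weights, and for $q>3$ they concentrate it near one weight. Because the lower bound uses correctly specified models, misspecification does not change the minimax rate.

## 6 Applications to Other Losses

Combined thresholding uses only maxima and minima, so it extends to ordered actions.

**Corollary.** *Let $\mathcal F$ be a countable class of functions into $[0,1]$ that contains the constants $0$ and $1$. Suppose the sets $\{(x,u):u<f(x)\}$, $f\in\mathcal F$, have VC dimension at most $d$. Let $\ell(W,a)$ be a known measurable loss that is $G$-Lipschitz in $a\in[0,1]$, with $\ell(W,0)$ integrable. For a price $s\in(-G,G)$, put*
$$\mathcal R_s(f)=E[\ell\{W,f(X)\}+sf(X)].$$
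*From $n\ge2d$ i.i.d. copies of $(X,W)$ and independent uniform variables, one can construct $\hat f_s$ by finitely many pointwise maxima and minima of members of $\mathcal F$, such that*
$$\{\mathcal R_s(\hat f_s)-\inf_{\mathcal F}\mathcal R_s\}_+/(2G)$$
*satisfies the bounds of Theorem 2 with $\lambda=1/2-s/(2G)$.*

*Proof.* Attach to each observation an independent $U\sim\mathrm{Uniform}(0,1)$. Use the covariate $(X,U)$ and the outcome $Y=1/2-\partial_a\ell(W,U)/(2G)$, which is defined almost surely and lies in $[0,1]$. For $Q_f=\mathbb 1\{U<f(X)\}$, integration over $U$ gives
$$2G\,E\{Q_f(1-\lambda-Y)\}=\mathcal R_s(f)-E\,\ell(W,0).$$
Also $Q_f\vee Q_g=Q_{\max(f,g)}$ and $Q_f\wedge Q_g=Q_{\min(f,g)}$. Apply Theorem 2. ∎

Neither the loss nor the class has to be convex. With $\ell(W,a)=(a-W)_+$ and $W\in[0,1]$, the corollary covers quantile regression at level $-s\in(0,1)$, without a density assumption. It also covers any bounded loss on finitely many actions, such as a multiclass cost matrix, when the added price is linear in the index of the action. For this, place the actions on an equally spaced grid in $[0,1]$ and interpolate the loss linearly. Maxima and minima stay on the grid.

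## 7 Summary and Discussion

The root-$n$ rate for weighted classification describes a distribution chosen to be difficult at one particular weight. For a fixed distribution and a fixed VC class, regret of order $(d/n)^{2/3}$ is attainable at most weights. Attaining it with an ensemble requires going beyond a single score and cutoff.

The results have three limitations. First, the exceptional weights depend on the unknown distribution. A user's weight may be among them, in which case the root-$n$ guarantee still applies. Second, Step 2 includes exact joint minimization, which is computationally hard when $K$ grows, and we do not know whether the exponents in Theorem 3 are optimal at a given depth. Third, the guarantees concern scores fitted on separate data. They do not cover refitting the library on the full sample.

# Web Appendix

## A1. Agreement among Nearly Optimal Rules

Extend (3) to all real weights and put $V_j(s)=\inf_{Q\in\mathcal Q_j}R_s(Q)$. This function is concave. The constant rule $0$ is optimal for $s\le0$, and the constant rule $1$ is optimal for $s\ge1$. Hence
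$$F_j(s)=EY-V_j'(s+)$$
is the distribution function of a probability measure $\mu_j$ on $[0,1]$. Define the probability measure
$$\mu=\frac15\sum_{j\ge0}\Big(\frac45\Big)^j\mu_j,\qquad\text{so that}\qquad\mu_j\le5\Big(\frac54\Big)^j\mu. \tag{6}$$
Write $m_\lambda(w)=\mu[\lambda-w,\lambda+w]$. For $0<\varepsilon\le1$, set
$$g(p,w)=\min\{(\varepsilon p)^{1/2},(\varepsilon^3p/w^2)^{1/4}\},$$
$$\rho(\lambda)=\sup_{w>0}g\{m_\lambda(w),w\},\qquad M(\lambda)=\sup_{w>0}\frac{m_\lambda(w)}w.$$
Taking $w=1$ shows that $M\ge1$. The Hardy–Littlewood maximal inequality gives $\operatorname{Leb}\{M>u\}\le6/u$. The definition of $\rho=\rho(\lambda)$ implies $m_\lambda(w)\le\max(\rho^2/\varepsilon,\rho^4w^2/\varepsilon^3)$, and therefore
$$m_\lambda(v\varepsilon/\rho)\le v^2\rho^2/\varepsilon\qquad\text{for }v\ge1. \tag{7}$$

**Lemma 1.** *We have $\varepsilon^{3/4}\le\rho(\lambda)\le\min\{\varepsilon^{1/2},M(\lambda)^{1/3}\varepsilon^{2/3}\}$ and $\int_0^1\rho(\lambda)^3d\lambda\le C\varepsilon^2$.*

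*Proof.* The lower bound follows from $w=1$, and $\rho\le\varepsilon^{1/2}$ follows from $m_\lambda\le1$. For $p>0$ and $\kappa=pw^2/\varepsilon$,
$$g(p,w)^3=\varepsilon^2\,\frac pw\,\min(\kappa^{1/2},\kappa^{-1/4}). \tag{8}$$
The last factor is at most one, which gives the bound involving $M$.

For the integral, cover $[\lambda-w,\lambda+w]$ by two adjacent half-open dyadic intervals of equal length in $(2w,4w]$. One of them, $I$, has $\mu(I)\ge m_\lambda(w)/2$, and $\lambda$ lies in its concentric triple $3I$. Thus
$$g\{m_\lambda(w),w\}\le g\{2\mu(I),|I|/4\}\le3g\{\mu(I),|I|\}.$$
It follows that $\rho(\lambda)^3\le27\sum_Ig\{\mu(I),|I|\}^3\,\mathbb 1\{\lambda\in3I\}$, where the sum is over dyadic intervals of positive mass. With $\kappa_I=\mu(I)|I|^2/\varepsilon$, equation (8) yields
$$\int_0^1\rho^3\,d\lambda\le81\varepsilon^2\int\sum_{I\ni s}\min(\kappa_I^{1/2},\kappa_I^{-1/4})\,d\mu(s).$$
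Passing from an interval to its parent multiplies $\kappa_I$ by at least four. The inner sum is therefore bounded by two convergent geometric series, uniformly in $s$. ∎

From now on fix $\lambda$ and abbreviate $R=R_\lambda$, $V_j=V_j(\lambda)$ and $PQ=P\{Q(X)=1\}$. Let
$$\mathcal N_j(z)=\{Q\in\mathcal Q_j:R(Q)\le V_j+z\}.$$

**Lemma 2.** *For $Q,Q'\in\mathcal Q_j$ and $w>0$,*
$$PQ-PQ'\le\mu_j[\lambda-w,\lambda+w]+\frac{R(Q)+R(Q')-2V_j}{w}.$$

*Proof.* By (3) and the monotonicity of $F_j$,
$$R(Q)+w(EY-PQ)=R_{\lambda+w}(Q)\ge V_j(\lambda+w)\ge V_j+w\{EY-F_j(\lambda+w)\},$$
$$R(Q')-w(EY-PQ')=R_{\lambda-w}(Q')\ge V_j(\lambda-w)\ge V_j-w\{EY-F_j(\lambda-w)\}.$$
Add the two inequalities and divide by $w$. ∎

To avoid logarithmic factors we need to control more than pairwise disagreement. Let
$$\gamma=(5\tau^2/4)^{1/3}=(125/16)^{1/3},\qquad\text{so that }1<\gamma<2.$$
Call a class of rules *$D$-concordant* if, for every $i\ge1$, any $2^i$ of its members fail to be unanimous at $X$ with probability at most $\gamma^iD$. Members may be repeated.

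**Lemma 3.** *Suppose $B\ge1$, $\delta\ge B\tau^J\rho$, and $V_J-V_{J+i}\le\tau^i\delta$ for all $i\ge1$. Then, for every $z\ge\delta$, the class $\mathcal N_J(z)$ is $D$-concordant with $D=17\delta z/(B\varepsilon_J)$.*

*Proof.* We first show by induction that the maximum of any $2^i$ members of $\mathcal N_J(z)$ has risk at most $V_J+5\tau^iz$. This is clear for $i=0$. For $i\ge1$, write the maximum as $U\vee U'$, where $U$ and $U'$ are maxima of $2^{i-1}$ members. Since $U\wedge U'\in\mathcal Q_{J+i}$, identity (4) gives
$$R(U\vee U')\le2(V_J+5\tau^{i-1}z)-V_{J+i}\le V_J+4\tau^iz+\tau^iz.$$
The same argument applies to minima.

The maximum and the minimum of $2^i$ members thus lie in $\mathcal Q_{J+i}$ and have risk at most $V_{J+i}+6\tau^iz$. The difference of their positive rates is the probability that the members are not unanimous. Put $A=(5/4)^{J+i}$. By Lemma 2 and (6), this probability is at most
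$$5A\,m_\lambda(w)+12\tau^iz/w.$$
Take $w=v\varepsilon/\rho$ with $v=\{\tau^iz/(A\rho)\}^{1/3}$. Here $v\ge1$ because $z\ge\tau^J\rho$. By (7), the probability is at most
$$\frac{17Av^2\rho^2}{\varepsilon}=\frac{17\gamma^i(5/4)^{J/3}\rho^{4/3}z^{2/3}}{\varepsilon}\le\frac{17\gamma^i(\tau^J\rho)^{4/3}z^{2/3}}{\varepsilon_J}\le\gamma^i\,\frac{17\delta z}{B\varepsilon_J}.\qquad∎$$

## A2. Control of Sampling Error

Let $\xi=1-\lambda-Y$. Then $|\xi|\le1$, and the difference between the losses of $Q$ and $Q'$ is $(Q-Q')\xi$. With $P_N$ the empirical measure of $N$ observations, define
$$\operatorname{diam}\mathcal G=\sup_{Q,Q'\in\mathcal G}P(Q\ne Q'),\qquad\omega(\mathcal G)=E\sup_{Q,Q'\in\mathcal G}\big|(P_N-P)\{(Q-Q')\xi\}\big|.$$
We use two standard inequalities.

*Maximal inequality.* Let $\mathcal T$ be a countable class of sets of VC dimension at most $v$, with $v\ge1$. Suppose all its members lie in one set of probability at most $p$, and each has probability at most $\sigma^2$, where $0<\sigma^2\le p$. For any fixed function $\zeta$ with $|\zeta|\le1$,
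$$E\sup_{T\in\mathcal T}|(P_N-P)(\zeta\mathbb 1_T)|\le C\Big\{\Big(\frac{v\sigma^2\Lambda}N\Big)^{1/2}+\frac{v\Lambda}N\Big\},\qquad\Lambda=\log\frac{3p}{\sigma^2}. \tag{9}$$
This is Corollary 5.1 of Chernozhukov et al. (2014), with the covering bound of Haussler (1995).

*Talagrand's inequality* (Bousquet, 2002). Let $Z=\sup_f|(P_N-P)f|$ over a countable class with $|f|\le1$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-y}$,
$$Z\le C\{EZ+(\sigma^2y/N)^{1/2}+y/N\}. \tag{10}$$

We also need the bound
$$\operatorname{VC}(\mathcal Q_j)\le C\tau^jd. \tag{11}$$
To verify it, note that the growth functions satisfy $\Pi_{j+1}\le2\Pi_j^2$, so $\Pi_j\le(2\Pi_0)^{2^j}$. If $\mathcal Q_j$ shatters $v\ge d$ points, Sauer's lemma gives $v/d\le2^j\log_2(2ev/d)$. Hence $v\le C(j+1)2^jd$, which implies (11).

The next lemma localizes the envelope, in the manner of Giné and Koltchinskii (2006), using sets built from concordance.

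**Lemma 4.** *Let $\mathcal G$ be nonempty, countable and $D$-concordant with $D>0$. Suppose its VC dimension is at most $v$, where $1\le v\le N$. Then, with $\kappa=v/N$,*
$$\omega(\mathcal G)\le C\{(\kappa D)^{1/2}+\kappa^{3/4}\}.$$

*Proof.* Every class is $1$-concordant, so we may assume $D\le1$. Fix $Q^*\in\mathcal G$ and let $T_Q=\{Q\ne Q^*\}$. Then $(Q-Q^*)\xi=\zeta\mathbb 1_{T_Q}$ with $\zeta=(1-2Q^*)\xi$. The sets $T_Q$, and their intersections with any fixed set, have VC dimension at most $v$.

For each $i\ge1$, build a set $A_i$ as follows. Start from the empty set, and adjoin a set $T_Q$ whenever doing so increases the probability by more than $2(\gamma/2)^iD$. After $2^{i-1}$ additions the union would have probability greater than $\gamma^iD$. But this union is the set where $2^{i-1}+1\le2^i$ members of $\mathcal G$ are not unanimous. The construction therefore stops earlier, with
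$$P(A_i)\le\gamma^iD,\qquad P(T_Q\setminus A_i)\le2(\gamma/2)^iD\quad\text{for all }Q\in\mathcal G.$$

Let $S_i=A_i\setminus\bigcup_{l<i}A_l$ and $\sigma_i^2=2(\gamma/2)^{i-1}D$. Then $P(T_Q\cap S_i)\le\sigma_i^2$, where for $i=1$ we use $P(T_Q)\le\gamma D$. Also $P(S_i)\le2^i\sigma_i^2$. By (9), the expected supremum on $S_i$ is at most
$$C\big[\{\kappa D\,i(\gamma/2)^{i-1}\}^{1/2}+\kappa i\big].$$

Let $I$ be the least integer with $2(\gamma/2)^I\le\kappa$, so that $I\le C\log(3/\kappa)$. Outside $\bigcup_{i\le I}A_i$, apply (9) with $p=1$ and $\sigma^2=\kappa$. This part contributes at most $C\kappa\log(3/\kappa)$. Summing and using $\gamma<2$ gives
$$\omega(\mathcal G)\le C\{(\kappa D)^{1/2}+\kappa\log^2(3/\kappa)\}.$$
Finally, $\kappa\log^2(3/\kappa)\le C\kappa^{3/4}$. ∎

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose $N\varepsilon\ge1$, $0\le J\le H$ and $\delta>0$. Suppose also that, for all $z\ge\delta$,*
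$$\varepsilon_J\le c_0\delta,\qquad\varepsilon_J\operatorname{diam}\mathcal N_J(z)\le c_0\delta z,\qquad\omega\{\mathcal N_J(z)\}\le c_0z. \tag{12}$$
*Then $R(\hat Q_\lambda)\le V_J+\delta$ with probability at least $1-C\exp(-N\varepsilon_J/2)$.*

*Proof.* **First part of the sample.** For $l\ge0$, put $z_l=2^l\delta$. Let $Z_l$ be the supremum of $|(P_N-P)\{(Q-Q')\xi\}|$ over $Q,Q'\in\mathcal N_J(z_l)$. Apply (10) with $y=2^lN\varepsilon_J$. By (12), for $c_0$ small enough,
$$Z_l\le C\sqrt{c_0}\,z_l\le z_l/16\qquad\text{for all }l,$$
except with probability at most $2\exp(-N\varepsilon_J)$.

Let $z=R(\tilde Q_J)-V_J$, and let $l$ be the least index with $z\le z_l$. Comparing the empirical minimizer with a fixed member of $\mathcal N_J(\delta/16)$ gives $z\le\delta/16+z_l/16$. If $l\ge1$, then $\delta<z$ and $z_l<2z$, which is a contradiction. Hence $l=0$ and
$$R(\tilde Q_J)\le V_J+\delta/8. \tag{13}$$

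**Second part of the sample.** Condition on the first part. For $i<j\le H$ with $j\ge J$, let $D=P(\tilde Q_i\ne\tilde Q_j)$, and let $\hat D$ be its estimate. By Bernstein's inequality, with probability at least $1-4\exp(-N\varepsilon_j)$, both $|\hat D-D|$ and the error of the estimated risk difference are at most
$$(2D\varepsilon_j)^{1/2}+\varepsilon_j.$$
Since $N\varepsilon_j\ge\tau^j$, this holds for all such pairs except with probability at most
$$\sum_{j\ge J}4j\exp(-N\varepsilon_j)\le C\exp(-N\varepsilon_J/2).$$

On this event, $D\le2\hat D+4\varepsilon_j$ and $\hat D\le3D/2+2\varepsilon_j$. The first inequality shows that the error of the risk difference is at most the right side of (5). Every replacement at a step $j\ge J$ therefore lowers the true risk.

It remains to bound the risk of the rule held after step $J$. If this rule is $\tilde Q_J$, as it is when $J=0$, use (13). Otherwise it is some $\tilde Q_i$ with $i<J$ for which (5) failed. With $D=P(\tilde Q_i\ne\tilde Q_J)$, we then have
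$$R(\tilde Q_i)-R(\tilde Q_J)\le C\{(\varepsilon_JD)^{1/2}+\varepsilon_J\}.$$
Suppose that $z=R(\tilde Q_i)-V_J$ exceeds $\delta$. Both rules lie in $\mathcal N_J(z)$, so (12) and (13) give $z\le z/8+C\sqrt{c_0}\,z$. This is impossible for $c_0$ small enough. ∎

## A3. Theoretical Justification of the Upper Bounds

**Proof of Theorem 2.** Here $\varepsilon=d/N\le\min(1,3d/n)$. Fix $x>0$. Let $j_0\ge0$ be the least integer with $\tau^{j_0}d\ge2x$, so that $\tau^{j_0}\le1+5x/d$. For a large absolute constant $B$, put
$$a_j=V_0-V_j+B\tau^{j_0}\rho,\qquad j\ge j_0.$$
This sequence is positive and bounded, so $a_j\tau^{-j}$ attains its maximum at some $J\ge j_0$. Let $\delta=a_J$. Maximality gives
$$\delta\ge B\tau^J\rho,\qquad V_J-V_{J+i}\le a_{J+i}\le\tau^i\delta\quad(i\ge1), \tag{14}$$
and by definition
$$V_J+\delta=V_0+B\tau^{j_0}\rho. \tag{15}$$

We claim that $R(\hat Q_\lambda)\le V_J+\delta$ with probability at least $1-Ce^{-x}$. Risks lie in $[0,1]$, so we may assume $\delta<1$. Lemma 1 and (14) give
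$$\max(\varepsilon_J,\varepsilon_J^{3/4})\le\tau^J\varepsilon^{3/4}\le\delta/B. \tag{16}$$
In particular $\tau^Jd<N/B$. Hence $J\le H$, and the bound (11) for $\mathcal Q_J$ is at most $N$ when $B$ is large.

By (14), Lemma 3 applies. Together with Lemma 4, (11) and (16), it shows that for $z\ge\delta$,
$$\varepsilon_J\operatorname{diam}\mathcal N_J(z)\le\frac{34\delta z}B,\qquad\omega\{\mathcal N_J(z)\}\le C\Big\{\Big(\frac{\delta z}B\Big)^{1/2}+\frac\delta B\Big\}.$$
Thus (12) holds for $B$ large enough. Since $N\varepsilon_J=\tau^Jd\ge2x$, Lemma 5 proves the claim.

By (15), for every $x>0$,
$$\Pr\{\mathcal E_\lambda(\hat Q_\lambda)>B(1+5x/d)\rho(\lambda)\}\le Ce^{-x}. \tag{17}$$
Replacing $x$ by $x+\log C$ and applying Lemma 1 proves (a).

The procedure does not depend on $x$, so integrating (17) gives $E\,\mathcal E_\lambda(\hat Q_\lambda)^q\le C_q\rho(\lambda)^q$. For $q\le3$, Hölder's inequality and Lemma 1 give $\int\rho^q\le C\varepsilon^{2q/3}$. For $q\ge3$,
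$$\int\rho^q\le\varepsilon^{(q-3)/2}\int\rho^3\le C\varepsilon^{(q+1)/2}.$$
This proves (b). ∎

**Proof of Theorem 3.** We may assume $\varepsilon\le1$ and $M=M(\lambda)<\infty$, since otherwise the bound is trivial. Apply (9) with $p=1$ and $\sigma^2=\max\{\operatorname{diam}\mathcal N_j(z),1/N\}$. By (11) and the choice of $\varepsilon$,
$$\omega\{\mathcal N_j(z)\}\le C\big[\{\varepsilon_j\operatorname{diam}\mathcal N_j(z)\}^{1/2}+\varepsilon_j\big].$$
All of (12) therefore holds if its first two conditions hold with a smaller absolute constant $c_1$.

The exponents increase from $\beta_0=1/2$ and satisfy $2\beta_i=1+\beta_{i-1}/2$. Set
$$\delta_j=B_jM^{1/3}\varepsilon^{\beta_{H-j}},\qquad0\le j\le H.$$
The constants $B_H,\ldots,B_0$ will be chosen in that order and depend only on $H$. We take each to be at least $\tau^H/c_1$, which gives $\varepsilon_j\le c_1\delta_j$.

Let $J$ be the largest $j\in\{1,\ldots,H\}$ with $V_0-V_j\ge\delta_j$, and let $J=0$ if there is none. In either case $V_J+\delta_J\le V_0+\delta_0$.

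If $J=H$, the diameter condition follows from $\operatorname{diam}\le1$ and $\varepsilon_H\le c_1\delta_H^2$.

If $J<H$, then $V_J-V_{J+1}<\delta_{J+1}$. For $Q,Q'\in\mathcal N_J(z)$, apply Lemma 2 to $Q\vee Q'$ and $Q\wedge Q'$. By (4) and (6),
$$P(Q\ne Q')\le\inf_{w>0}\Big\{5(5/4)^HMw+\frac{2(z+\delta_{J+1})}w\Big\}\le C_H\{M(z+\delta_{J+1})\}^{1/2}.$$
The right side divided by $z$ is decreasing, so it suffices to check the condition at $z=\delta_J$. There,
$$\varepsilon\{M(\delta_J+\delta_{J+1})\}^{1/2}\le(B_J+B_{J+1})^{1/2}M^{2/3}\varepsilon^{2\beta_{H-J}}=\frac{(B_J+B_{J+1})^{1/2}}{B_J^2}\,\delta_J^2.$$
The condition holds when $B_J$ is large enough given $B_{J+1}$ and $H$.

Lemma 5 now gives $\mathcal E_\lambda(\hat Q_\lambda)\le\delta_0$, except with probability at most $C\exp(-d\log n)\le C/n$. Since regret is at most one, the theorem follows. ∎

## A4. Theoretical Justification of the Lower Bounds

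Let $b=\lfloor K/4\rfloor\ge K/7$, and take $X\in[-1,1]^{2b}$ with unit vectors $u_1,\ldots,u_{2b}$. The library consists of the $4b$ scores $(1\pm x_l)/2$, $l\le2b$, with repetitions if needed to reach $K$. The rules (1) are then exactly the rules $\mathbb 1\{\beta^Tx\ge c\}$ with $\beta\in\mathbb R^{2b}$ and $c\in\mathbb R$.

Both proofs use Assouad's method, through the following consequence of Pinsker's inequality. If two sample distributions have Kullback–Leibler divergence at most $1/2$, and no decision is correct under both, then the average of the two error probabilities is at least $1/4$. The first construction follows the principle that selection is slower than aggregation; compare Ben-David and Urner (2014).

**Proof of Theorem 1.** Let $h=\sqrt{b/n}/2$. For $\sigma\in\{-1,1\}^b$, define $P_\sigma$ as follows. Block $l$ has four points.

- The points $\pm u_{2l-1}$ have $Y=1$ and masses $(1\pm\sigma_lh)/(16b)$.
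- The points $\pm u_{2l}$ have $Y=0$ and mass $7/(16b)$ each.

Call a rule *correct* on a block if it flags the heavier point with $Y=1$ and no other point of that block. Such a block contributes $\lambda(1-h)/(16b)$ to the risk. The rule $\mathbb 1\{\sum_l\sigma_lx_{2l-1}\ge1\}$ is correct on every block.

Let $\lambda\in[1/4,3/4]$. A halfspace containing both of $\pm u_{2l-1}$ contains the origin, and hence at least one of $\pm u_{2l}$. A halfspace that is incorrect on a block therefore either misses the heavier point with $Y=1$ or flags a point with $Y=0$. Since $7(1-\lambda)\ge\lambda(1+h)$, that block contributes at least $\lambda(1+h)/(16b)$. The regret is thus at least $h/32$ times the proportion of incorrect blocks.

Changing one sign gives sample divergence
$$\frac{nh}{8b}\log\frac{1+h}{1-h}\le\frac{nh^2}{2b}=\frac18.$$
For each $\lambda$, the expected proportion of incorrect blocks is therefore at least $1/4$ on average over $\sigma$. For some $\sigma$, it is then at least $1/4$ on average over $\lambda\in[1/4,3/4]$. As it is bounded by one, it is at least $1/8$ on at least one seventh of that interval. On this set the expected regret is at least $h/256$. ∎

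**Proof of Theorem 4.** Take an integer $m$ with $1\le m\le(n/b)^{1/3}$, and put $h=\sqrt{bm/n}/8$, so that $mh\le1/8$. Let $X$ be uniform on the points
$$x_{li}=(i/m)u_{2l-1}+u_{2l},\qquad 1\le l\le b,\quad 1\le i\le m.$$
For $\sigma\in\{-1,1\}^{b\times m}$, set
$$\eta(x_{li})=P(Y=1\mid X=x_{li})=t_i+\sigma_{li}h,\qquad t_i=\tfrac14+(2i-1)h.$$
These probabilities lie in $[1/4,3/4]$ and are nondecreasing in $i$. One halfspace can impose a separate cutoff on $i$ in every block, so $\mathcal Q$ contains a Bayes rule at every weight. The regret of any rule is therefore the integral of $|\eta-(1-\lambda)|$ over the set where it differs from the Bayes rule.

Changing one sign gives sample divergence at most
$$\frac n{bm}\cdot\frac{4h^2}{3/16}=\frac13.$$
If $|1-\lambda-t_i|\le h/2$, the correct action at $x_{li}$ is determined by $\sigma_{li}$, and an error there costs at least $h/(2bm)$. Summing over $l$, the expected regret averaged over $\sigma$ is at least $h/(8m)$. This holds on $m$ disjoint intervals of weights, of total length $mh$. By Minkowski's inequality, some $\sigma$ satisfies
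$$\Big[\int_0^1\{E\,\mathcal E_\lambda(\hat Q_\lambda)\}^q\,d\lambda\Big]^{1/q}\ge\frac h{8m}(mh)^{1/q}.$$
For $m=1$, the right side is at least $C^{-1}(b/n)^{(q+1)/(2q)}$. For $m=\lfloor(n/b)^{1/3}\rfloor$, it is at least $C^{-1}(b/n)^{2/3}$. Taking the larger bound completes the proof. ∎
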